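# Exact and Linear Filtering for General Trawl Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleeting price process is the sum of an integer-valued Lévy process (the equilibrium price) and a trawl process (the noise). The exact filter that separates them sums over all pairings of the observed up- and down-jumps. We compare it with the best linear filter, whose mean square error we call $v$. The exact filter has mean square error at least $v-C$. Its whole distribution is within expected total variation distance $C\min(v,v^{-1/2})$ of the rounded Gaussian law given by the linear filter. The constant $C$ depends only on the trawl. It does not depend on the arrival rates, the share of permanent events, or the length $T\ge1$ of the observation window.

We take the parameters as known and treat each absolute jump size separately. The trawl must have a bounded lifetime density without abrupt drops in its tail, and must satisfy a polynomial decay condition. The exponential, inverse Gaussian and gamma trawls qualify, including those with long memory. For these trawls we also find the order of the time needed to recover the hidden initial values.

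## 1 Introduction

Integer-valued trawl processes [1] count the signed events that are currently alive in a Poisson stream of events with random lifetimes. Shephard and Yang [15] added permanent events to obtain the fleeting price process, a model for tick-by-tick prices. In [14] they derived an exact filter and smoother for the exponential trawl without permanent events, where the hidden counts form a Markov chain. They left general trawls and the permanent component to future work based on particle methods, with the aim of splitting an observed price into an equilibrium price and noise.

Later work on non-Markovian trawls has relied on pairwise likelihoods and on forecasts from the current value [2, 10]. Econometric price decompositions are usually linear [7]. We know of no result that says how much a linear filter loses in a trawl model.

A central limit theorem for the price does not settle this. Convergence of processes need not carry over to their filters; see [6, 11] for conditions under which it does. Here the observer sees every single jump, and knows that the hidden level is an integer. Example 3 shows that the exact filter can remove almost all of the linear error even at arbitrarily high intensity.

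This paper shows that the gain is nevertheless bounded by a fixed number of squared ticks. Under conditions (R) and (D) on the trawl, Theorem 4 gives
$$v-C\le \mathbb E\operatorname{Var}(Y_0\mid\mathcal F_W)\le v,\qquad \mathbb E\,d_{TV}\big(\mathcal L(Y_0\mid\mathcal F_W),\mathcal N_{\mathbb Z}(\hat Y,v)\big)\le C\min(v,v^{-1/2}).$$
Here $Y_0$ is the noise, $\mathcal F_W$ is generated by the jumps in a window $W$, $\hat Y$ is the best linear estimate, and $\mathcal N_{\mathbb Z}$ is a Gaussian law rounded to the integers. The bounds cover filtering and smoothing. They remain valid as the permanent component vanishes and as the window becomes infinite.

The closest work concerns random matchings. Fan, Wee and Yang [4] approximate posterior matchings on the line by local computations, for displacements with tails lighter than exponential. Peres and Sly [12] show that a missing point of a perturbed lattice can be hidden along a random path. Our key estimate also hides an unmatched point, but by a signed expansion in place of a random path. The step from real zeros of matching polynomials to normality goes back to Godsil [5]. We also use the Heilmann–Lieb theorem [8], the Poisson Fock space identities [9] and the corona theorem [13, 16].

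Section 2 sets up the model. Section 3 compares the two filters for general trawls, and Section 4 derives the uniform bounds. Section 5 treats the initial values and Section 6 concludes. Proofs are in the Appendix.

## 2 Fleeting Price Processes

### 2.1 Definition

Events of size $\pm1$ arrive over $\mathbb R$ at Poisson rates $\nu^\pm\ge0$. Each is permanent with probability $b\in[0,1)$. Otherwise it departs after an independent lifetime $X$, which has density $g$ and finite mean. The trawl function is $d(-x)=\mathbb P(X>x)$.

The price $P_t$ jumps by the size of an event when the event arrives, and jumps back when it departs. The trawl process $Y_t$ is the total size of the fleeting events alive at time $t$, and $P_t-Y_t$ is the equilibrium price. The case $b=0$ is the stationary model of [14]. Write
$$\lambda\triangleq(1-b)(\nu^++\nu^-)>0,\qquad \varepsilon\triangleq b(\nu^++\nu^-)$$
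for the fleeting and permanent rates. By changing the sign of the price, we may assume $p\triangleq\nu^+/(\nu^++\nu^-)\ge1/2$.

**Remark 1.** For a finite Lévy measure $\nu$ on $\mathbb Z\setminus\{0\}$, we have $Y_t=\sum_{y\ge1}yY_t^{(y)}$. The $Y^{(y)}$ are independent processes of the above type with $\nu^\pm=\nu(\pm y)$, and their jumps are observed separately [14]. They remain independent given the jumps, so our results apply size by size.

### 2.2 Exact and Linear Filters

We describe each event by the jumps it causes. The events form a Poisson process $N$ whose intensity measure $\mu$ has three parts:

- pairs $(t,s)$, with an up-jump at $t$ and a down-jump at $s$, have intensity $\lambda k(s-t)\,dt\,ds$, where $k(x)\triangleq pg(x)+(1-p)g(-x)$;
- single up-jumps have intensity $p\varepsilon\,dt$;
- single down-jumps have intensity $(1-p)\varepsilon\,ds$.

For $f\in L^2(\mu)$ let $I(f)\triangleq\int f\,d(N-\mu)$. Then $Y_0=\mathbb EY_0+I(f_0)$, where
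$$f_0(t,s)\triangleq1_{\{t\le0\}}-1_{\{s\le0\}}$$
on pairs and $f_0\triangleq0$ on singles.

We observe the times and signs of the jumps in an interval $W$, but not how they are paired. They generate the $\sigma$-field $\mathcal F_W$. Throughout, $W$ has length $T\in[1,\infty]$, its closure contains $0$, and $b>0$ or $T<\infty$. Estimating $Y_0$ is filtering if $W$ ends at $0$, and smoothing otherwise. We call $\mathcal L(Y_0\mid\mathcal F_W)$ the *exact filter* in both cases.

For $\alpha,\beta\in L^2(\mathbb R)$ vanishing outside $W$, let $\alpha\oplus\beta$ equal $\alpha(t)+\beta(s)$ on pairs, $\alpha(t)$ on single up-jumps and $\beta(s)$ on single down-jumps. The variables $I(\alpha\oplus\beta)$ are the centred linear statistics of the data. Let $J_f$ be the component of $f$ orthogonal to all $\alpha\oplus\beta$. The best linear estimate of $I(f)$ has error $I(J_f)$. In particular, the *linear filter* and its mean square error are
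$$\hat Y\triangleq Y_0-I(J_{f_0}),\qquad v\triangleq\|J_{f_0}\|^2=\inf_{\alpha,\beta}\|f_0-\alpha\oplus\beta\|^2 .$$

### 2.3 Conditions on the Trawl

Put
$$\psi(\omega)\triangleq\mathbb E(1-\cos\omega X),\qquad \tau(x)\triangleq\mathbb E\min(X/x,1)^2,\qquad\tau(\infty)\triangleq0 .$$

**(R)** The density $g$ is bounded. For some integer $x_0\ge0$ and some $K\ge1$, we have $g(x_0)>0$ and $g(x+u)\ge g(x)/K$ for all $x\ge x_0$ and $0\le u\le1$.

**(D)** For some $\gamma>1$ and $K'\ge1$, we have $\tau(sx)\le K's^{-\gamma}\tau(x)$ for all $s,x\ge1$.

From now on $C$ denotes a constant that depends only on $g$ and may change from line to line. The symbol $\asymp$ means equality up to such factors.

**Example 1.** A superposition trawl has $g(x)=\int\theta e^{-\theta x}\pi(d\theta)$. This density is decreasing and log-convex, so (R) holds whenever $\pi$ has a finite mean.

Under short memory, $\mathbb EX^2<\infty$, we have $\tau(x)\asymp x^{-2}$ for $x\ge1$, and (D) holds. This covers the exponential trawl and the inverse Gaussian trawl with positive parameters.

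The gamma trawl has $\mathbb P(X>x)\asymp(1+x)^{-H}$ with $H>1$, and has long memory when $H\le2$. Then $\tau(x)\asymp x^{-H}$, with an extra logarithmic factor at $H=2$, so (D) holds again.

## 3 Filtering and Smoothing for General Trawls

### 3.1 Shape of the Exact Filter

The first result needs neither (R) nor (D).

**Theorem 1.** *Let $W$ be bounded. Almost surely, $\mathcal L(Y_0\mid\mathcal F_W)$ is the law of an integer, plus finitely many Bernoulli variables, plus a difference of two Poisson variables, all independent. In particular it is log-concave and unimodal.*

### 3.2 Mean Square Error

The gain from nonlinear filtering is controlled by the number
$$\delta\triangleq\frac1\lambda+\int_0^1\frac{d\omega}{\varepsilon+\lambda\tau(T)+\lambda\psi(\omega)} .$$

**Theorem 2.** *Assume (R). For every $f\in L^2(\mu)$,*
$$(1-C\delta)\|J_f\|^2\le\mathbb E\operatorname{Var}\big(I(f)\mid\mathcal F_W\big)\le\|J_f\|^2 .$$
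*Equivalently, the exact and linear estimates of $I(f)$ differ by at most $C\delta\|J_f\|^2$ in mean square.*

Besides $Y_0$, the theorem covers future price changes, the counts of surviving positive and negative events, and the complete-data statistics in the E-step of [14].

The proof rests on a bound for the effect of one unmatched jump. Let $\mathcal B_W$ be the space of bounded measurable functions of the jumps in $W$. For $F\in\mathcal B_W$, let $\xi_tF$ be $F$ evaluated after adding an up-jump at $t$.

**Proposition 1.** *Assume (R). There is a constant $C_1$, depending only on $g$, such that if $W$ is bounded and $C_1\delta\le1$, then for all $F\in\mathcal B_W$ and $s\in\mathbb R$,*
$$\int k(s-t)\,\big(\mathbb E\xi_tF-\mathbb EF\big)^2dt\le C\delta\operatorname{Var}F .$$

This holds even when $b=0$, so that the model has no permanent events with which to explain the extra jump.

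### 3.3 Gaussian Approximation

Let $\mathcal N_{\mathbb Z}(m,\sigma^2)$ be the law of a $\mathcal N(m,\sigma^2)$ variable rounded to the nearest integer.

**Theorem 3.** *Assume (R). Then $v\ge1/(C\delta)$ and*
$$\mathbb E\,d_{TV}\big(\mathcal L(Y_0\mid\mathcal F_W),\mathcal N_{\mathbb Z}(\hat Y,v)\big)\le C\sqrt\delta .$$

## 4 Uniform Bounds for the Exact Filter

Under (D), the number $\delta$ is comparable to $1/v$, and the rates and the window drop out of the bounds. Let $L$ be the largest $x\in[1,T]$ with $\lambda\tau(x)\ge\varepsilon$, and set $L\triangleq1$ if there is none.

**Theorem 4.** *Assume (R) and (D). Then $v\asymp1/\delta\asymp\lambda L\tau(L)$. Uniformly in $\nu^+$, $\nu^-$, $b$ and $W$,*
$$v-C\le\mathbb E\operatorname{Var}(Y_0\mid\mathcal F_W)\le v, \tag{1}$$
$$\mathbb E\,d_{TV}\big(\mathcal L(Y_0\mid\mathcal F_W),\mathcal N_{\mathbb Z}(\hat Y,v)\big)\le C\min(v,v^{-1/2}). \tag{2}$$

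Under short memory this gives
$$v\asymp\lambda/T+\min\big(\lambda,\sqrt{\lambda\varepsilon}\big).$$
For the gamma trawl with $1<H<2$ it gives
$$v\asymp\lambda T^{1-H}+\lambda\min(1,\varepsilon/\lambda)^{1-1/H}.$$

**Example 2.** Take the exponential trawl with rate $\phi$, $\nu^+=\nu^-$, $b>0$ and $W=(-\infty,0]$. By symmetry the unsigned jump counts are uncorrelated with $P$ and $Y$. The remaining covariances are those of a Brownian motion plus an Ornstein–Uhlenbeck process. With $\vartheta\triangleq\sqrt{b/(2-b)}$, the Kalman–Bucy formulas give
$$\hat Y=(1-\vartheta)\int_{-\infty}^0e^{\phi\vartheta t}\,dP_t,\qquad v=\frac{\nu^++\nu^-}{\phi}\Big(\sqrt{b(2-b)}-b\Big).$$
By (2), this moving average and this constant determine the exact filter up to an expected error of $Cv^{-1/2}$ in total variation.

**Example 3.** The constant in (1) cannot be dropped, however large $\lambda$ is. Take the exponential trawl with $b=0$, $\lambda\ge1$ and $W=(0,T]$, so that $v\asymp\lambda/T$.

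Estimate $Y_0$ by $\mathbb EY_0-T^{-1}\int_0^T(Y_t-Y_0)\,dt$. The error $Z$ is centred, with variance at most $\lambda\mathbb EX^2/T$ and fourth cumulant at most $\lambda\mathbb EX^4/T^3$. After rounding the estimate, the squared error is at most $16Z^4$. Hence
$$\mathbb E\operatorname{Var}(Y_0\mid\mathcal F_W)\le Cv^2 .$$
When $T$ is a large multiple of $\lambda$, the exact filter therefore removes almost all of the linear error.

## 5 Recovering the Initial Values

Let $b=0$ and $W=(0,T]$. The jumps reveal each $Y^{(y)}$ up to its initial value. For non-negative processes, Proposition 1 of [14] gives bounds that converge to the initial values. Its lower bound becomes exact only when the corresponding count visits zero, which takes a time exponential in the intensity. The following result gives the order of the time that is really needed, for signed processes too.

**Corollary 1.** *Assume (R) and (D), with $b=0$ and $W=(0,T]$, so that $v\asymp\lambda T\tau(T)$.*

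1. *The integer nearest to $\hat Y$ equals $Y_0$ with probability at least $1-4v$. No $\mathcal F_W$-measurable estimator equals $Y_0$ with probability above $C/\sqrt v$.*
2. *In the setting of Remark 1, let $y\ne y'$ be two absolute sizes with positive rates and linear errors $v_y$, $v_{y'}$. No estimator based on the whole path $(Y_t)_{0\le t\le T}$, including $Y_0$, recovers $(Y_0^{(y)},Y_0^{(y')})$ with probability above $C(y'v_y^{-1/2}+y\,v_{y'}^{-1/2})$.*

As $\lambda\to\infty$, recovery from the jumps thus takes a time of order $\lambda$ under short memory. For the gamma trawl with $1<H<2$ it takes a time of order $\lambda^{1/(H-1)}$.

## 6 Conclusion

For trawls satisfying (R) and (D), a linear filter gives the conditional law of the equilibrium price accurately whenever the remaining uncertainty is much larger or much smaller than one tick. Exact or particle computations can change that law appreciably only when $v$ is of order one.

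We have not made the constants explicit. Condition (R) also excludes lifetimes with bounded support or with tails lighter than every exponential.

## Appendix: Proofs and Derivations

### A.1 Proof of Theorem 1

We use the Heilmann–Lieb theorem [8]: for a finite graph with edge weights $a_e\ge0$, the sum over matchings
$$\sum_M\prod_{e\in M}a_e\prod_{u\text{ unmatched}}z_u$$
is non-zero whenever every $z_u$ has positive real part.

Events with no jump in $W$ are independent of all other events. They contribute a difference of two independent Poisson variables to $Y_0$.

For any other event $e$, define $\kappa(e)$ as $f_0(e)$, minus $1$ if $e$ has an up-jump in $W\cap(-\infty,0]$, plus $1$ if it has a down-jump there. The total of these corrections is observed, so it suffices to study $S\triangleq\sum\kappa(e)$. There are three cases:

- if $e$ has two jumps in $W$, then $\kappa(e)=0$;
- if its only jump in $W$ is upward, then $\kappa(e)\in\{-1,0\}$;
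- if its only jump in $W$ is downward, then $\kappa(e)\in\{0,1\}$.

For $i=0,1$, let $w_i^+(t)$ and $w_i^-(s)$ be the intensities of the last two kinds of event with $|\kappa|=i$. The density of a finite Poisson process is proportional to the product of the intensities of its points. Hence $\mathbb E(z^S\mid\mathcal F_W)=Z(z)/Z(1)$, where
$$Z(z)\triangleq\sum_M\prod_{(t,s)\in M}\lambda k(s-t)\prod_{t\text{ unmatched}}\big(w_0^+(t)+w_1^+(t)z^{-1}\big)\prod_{s\text{ unmatched}}\big(w_0^-(s)+w_1^-(s)z\big).$$
The sum runs over matchings between the observed up-jumps $t$ and down-jumps $s$, and $Z(1)>0$ almost surely.

Let $z$ have argument $\theta\in(-\pi,\pi)$. Multiply the weight of each up-jump by $e^{i\theta/2}$ and that of each down-jump by $e^{-i\theta/2}$. Every term of $Z$ changes by the same phase. If all $w_0^\pm$ are positive, the new weights have positive real parts, so $Z(z)\ne0$. Hurwitz's theorem extends this to $w_0^\pm\ge0$, because $Z(1)>0$.

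Thus $Z$ is a Laurent polynomial with non-negative coefficients and no zeros off the negative half-line. So $Z(z)/Z(1)$ is a power of $z$ times a product of Bernoulli generating functions. Log-concavity follows because it is preserved by convolution. ∎

### A.2 Two Energy Inequalities

**Lemma 1.** *Let $a_0>0$, let $a_1,a_2,\ldots\ge0$ be summable, and put $\Psi(\omega)\triangleq a_0+\sum_{n\ge1}a_n|1-e^{in\omega}|^2$. There is an absolute constant $C_*$ such that every finitely supported real sequence $(h_u)_{u\ge0}$ satisfies*
$$h_0^2\le C_*\int_{-\pi}^{\pi}\frac{d\omega}{\Psi(\omega)}\;\sum_{u\ge0}\Big(a_0h_u^2+\sum_{n\ge1}a_n(h_u-h_{u+n})^2\Big).$$

The right side involves only the half-line $u\ge0$. This is what allows the induction in A.3.

*Proof.* We use the corona theorem for countably many functions [13, 16]. If $\Theta_n$ are analytic in the unit disc and $1/16\le\sum|\Theta_n|^2\le1$ there, then there are analytic $\Phi_n$ with $\sum\Theta_n\Phi_n=1$ and with $\sum|\Phi_n|^2$ bounded by an absolute constant.

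Let $\Gamma(z)\in\ell^2$ have entries $\Gamma_0=\sqrt{a_0}$ and $\Gamma_n=\sqrt{a_n}(1-z^n)$. Let $O$ be the outer function with boundary modulus $\sqrt\Psi=\|\Gamma\|$, so that $\log|O|$ is the Poisson integral of $\log\|\Gamma\|$. Subharmonicity gives $\|\Gamma(z)\|\le|O(z)|$.

For $|\zeta|=1$ and $|z|=\rho<1$,
$$|\zeta^n-z^n|\le|\zeta-z|\frac{1-\rho^n}{1-\rho}\le\frac{|\zeta-z|}{1-\rho}\,|1-z^n| .$$
Since $|\zeta-z|\ge1-\rho$, it follows that $\|\Gamma(\zeta)\|\le2\|\Gamma(z)\|\,|\zeta-z|/(1-\rho)$. The Poisson integral at $z$ of $\log|\zeta-z|=\log|1-\bar z\zeta|$ is $\log(1-\rho^2)$. Therefore $|O(z)|\le4\|\Gamma(z)\|$.

Apply the corona theorem to $\Theta_n=\Gamma_n/O$, and let $G_n(u)$ be the Taylor coefficients of $\Phi_n/O$. Parseval's identity gives
$$\sum_{n,u}|G_n(u)|^2\le C_*\int_{-\pi}^{\pi}\frac{d\omega}{\Psi(\omega)} .$$
The series $\sum_n\Gamma_n\Phi_n/O=1$ converges in $H^2$. Pairing its coefficients with $h$ gives
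$$h_0=\sum_{u\ge0}\Big(\sqrt{a_0}\,G_0(u)h_u+\sum_{n\ge1}\sqrt{a_n}\,G_n(u)(h_u-h_{u+n})\Big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

Now assume (R). For $n\ge0$ put
$$q_n\triangleq\mathbb P(x_0+n<X\le x_0+n+1),\qquad c(n)\triangleq\frac{\lambda q_n}{2K^3}.$$
Then $q_n>0$ and $q_{n+1}\ge q_n/K$. Also $g\ge q_n/K^3$ on $[x_0+n+1,x_0+n+3]$. For integers $u,j$ define the cells
$$U_u\triangleq(u,u+1],\qquad V_j\triangleq(j+x_0+2,\,j+x_0+3].$$
Since $p\ge1/2$,
$$\lambda k(s-t)\ge c(j-u)\quad\text{for }(t,s)\in U_u\times V_j,\ u\le j. \tag{3}$$
Write $\bar r_u$ for the average of a function $r$ over $U_u$, and let
$$\mathcal E_i(h)\triangleq\sum_{u\ge i}\Big(\varepsilon h_u^2+\lambda\sum_{n\ge1}q_n(h_u-h_{u+n})^2\Big).$$

**Lemma 2.** *Assume (R).*

*(a) If $T<\infty$ and $h_u=0$ for $u\ge i+T+2$, then $h_i^2\le C\delta\,\mathcal E_i(h)$.*

*(b) For locally square-integrable $r$, real numbers $m_j$ and $i\in\mathbb Z\cup\{-\infty\}$,*
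$$\lambda\sum_{u\ge i}\Big(\int_{U_u}(r-\bar r_u)^2+\sum_{n\ge1}q_n(\bar r_u-\bar r_{u+n})^2\Big)\le C\sum_{i\le u<j}c(j-u)\int_{U_u}(r-m_j)^2 .$$

*Proof.* (a) Let $X'=n$ when $x_0+n<X\le x_0+n+1$ for some $n\ge1$, and let $X'=0$ otherwise. Since $|X-X'|\le x_0+1$ and $q_1>0$, we have
$$\tau(T)\le C\sum_{n\ge1}q_n\min(n/T,1)^2,\qquad \psi(\omega)+\omega^2\le C\sum_{n\ge1}q_n|1-e^{in\omega}|^2\quad(|\omega|\le\pi).$$

For $u\ge i$, telescope $h_u$ in $\lceil(T+2)/n\rceil$ steps of length $n$. Minkowski's inequality gives
$$\min(n/T,1)^2\sum_{u\ge i}h_u^2\le16\sum_{u\ge i}(h_u-h_{u+n})^2 .$$
Hence $\lambda\tau(T)\sum_{u\ge i}h_u^2\le C\mathcal E_i(h)$. Now apply Lemma 1 with $a_0=\varepsilon+\lambda\tau(T)$ and $a_n=\lambda q_n$. The integral in that lemma is at most $C\delta$.

(b) Write $\int_{U_u}(r-m_j)^2=\int_{U_u}(r-\bar r_u)^2+(\bar r_u-m_j)^2$. Summed over $j$, the first part receives the weight $A\triangleq\sum_{n\ge1}c(n)\asymp\lambda$. For the second part and fixed $j$,
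$$\sum_{i\le u<j}c(j-u)(\bar r_u-m_j)^2\ge\frac1A\sum_{i\le u<u'<j}c(j-u)c(j-u')(\bar r_u-\bar r_{u'})^2 .$$
Sum over $j$ and keep only the terms with $j=u'+1$. The pair $(u,u+n)$ then has weight $c(1)c(n+1)/A\ge\lambda q_n/C$. ∎

### A.3 Proof of Proposition 1

Let $\eta_s$ be the operator that adds a down-jump at $s$. Let $D_eF$ be the change in $F$ when the event $e$ is added, so that $D_{(t,s)}=\xi_t\eta_s-1$. All these operators commute and preserve $\mathcal B_W$. We use the Fock space identities [9]
$$\operatorname{Var}F=\sum_{n\ge1}\frac1{n!}\int(\mathbb ED_{e_1}\cdots D_{e_n}F)^2\,d\mu^n, \tag{4}$$
$$\mathbb E[F\,I_n(f)]=\int f\;\mathbb ED_{e_1}\cdots D_{e_n}F\,d\mu^n. \tag{5}$$
Here $I_n(f)$ is the multiple Wiener–Itô integral of a symmetric $f\in L^2(\mu^n)$, and $I_1=I$.

**Step 1: ordering the events.** Define a measure $\mu'$ on events, together with an integer rank.

- On $U_u\times V_j$ with $u\le j$, the density of $\mu'$ is $c(j-u)$ and the rank is $j$.
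- On single up-jumps in $U_u$, the density is $\varepsilon/2$ and the rank is $u+1$.

Elsewhere $\mu'$ vanishes. By (3), $\mu'\le\mu$. Put
$$Q_i(F)\triangleq\sum_{n\ge1}\int_{i<\operatorname{rank}(e_1)<\cdots<\operatorname{rank}(e_n)}(\mathbb ED_{e_1}\cdots D_{e_n}F)^2\,d\mu'^{\,n},$$
and $Q_i^*(F)\triangleq(\mathbb EF)^2+Q_i(F)$. By (4), $Q_i(F)\le\operatorname{Var}F$.

Let $r(t)\triangleq\mathbb E(\xi_t-1)F$, which vanishes outside $W$. We prove by downward induction on $i$ that
$$\bar r_i^{\,2}\le C_1\delta\,Q_i(F)\quad\text{for all }F\in\mathcal B_W. \tag{6}$$
This is trivial when $U_i$ misses $W$, and so for all large $i$. Since $C_1\delta\le1$ forces $\lambda\ge C_1$, we may take $C_1$ so large that $c(0)\ge2K$.

Suppose (6) holds for all indices $l>i$. Let $\bar\xi_l$ be the average of $\xi_t$ over $U_l$, and let $\bar\eta_l$ be the average of $\eta_s$ over $V_l$. As $C_1\delta\le1$, the hypothesis implies
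$$(\mathbb E\bar\xi_lF')^2\le2Q_l^*(F')\quad\text{for all }l>i\text{ and }F'\in\mathcal B_W. \tag{7}$$

**Step 2: moving the extra jump forward.** Put
$$R_{j,l}\triangleq\prod_{n=j}^{l-1}(1-\bar\xi_n\bar\eta_n),\qquad R_{j,j}\triangleq1 .$$
For large $n$ the factor $1-\bar\xi_n\bar\eta_n$ annihilates $\mathcal B_W$. Telescoping therefore gives $1=\sum_{l\ge j}R_{j,l}\bar\xi_l\bar\eta_l$ on $\mathcal B_W$, with finitely many non-zero terms. Multiply by $\xi_t$, apply to $F$ and take expectations:
$$r(t)-m_j=\sum_{l\ge j}\mathbb E\big[\bar\xi_lR_{j,l}(\xi_t\bar\eta_l-1)F\big].$$
The number $m_j\triangleq\sum_{l\ge j}\mathbb E[\bar\xi_lR_{j,l}F]-\mathbb EF$ does not depend on $t$.

Let $i\le u<j$. Apply the Cauchy–Schwarz inequality with weights $2^{-(l-j+1)}$, and then (7). Since $2^{l-j}c(j-u)\le c(0)^{l-j}c(l-u)$, we obtain
$$c(j-u)\int_{U_u}(r-m_j)^2\le4\sum_{l\ge j}c(0)^{l-j}c(l-u)\int_{U_u}Q_l^*\big(R_{j,l}(\xi_t\bar\eta_l-1)F\big)\,dt. \tag{8}$$

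**Step 3: no sequence is counted twice.** Up to sign, $R_{j,l}(\xi_t\bar\eta_l-1)$ is an average of products of difference operators. By Jensen's inequality, the $l$-th summand in (8) is at most the contribution to $Q_i(F)$ of those sequences whose first $l-j+1$ events lie, in order, in
$$U_j\times V_j,\ \ldots,\ U_{l-1}\times V_{l-1},\ U_u\times V_l .$$
Indeed, the $\mu'$-masses of these boxes multiply to $c(0)^{l-j}c(l-u)$, and $Q_l^*$ sums over all continuations, including the empty one.

Such a sequence determines $(u,j,l)$. Its first rank is $j$, and its first event outside the diagonal boxes $U_n\times V_n$ lies in $U_u\times V_l$. Different triples therefore use disjoint sets of sequences. The sequences consisting of one single up-jump are still unused, and they contribute $\frac\varepsilon2\int_i^\infty r^2$. Hence
$$\varepsilon\int_i^\infty r^2+\sum_{i\le u<j}c(j-u)\int_{U_u}(r-m_j)^2\le4Q_i(F).$$
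Lemma 2(b) now gives
$$\mathcal E_i(\bar r)+\lambda\sum_{u\ge i}\int_{U_u}(r-\bar r_u)^2\le CQ_i(F). \tag{9}$$
If $U_i$ meets $W$, then Lemma 2(a) applies and yields $\bar r_i^{\,2}\le C\delta Q_i(F)$. This $C$ does not depend on $C_1$, so taking $C_1\ge C$ closes the induction.

Finally, use (6), and use (9) with $i$ to the left of $W$:
$$\int k(s-t)r(t)^2dt\le2\sup_u\bar r_u^{\,2}+2\|k\|_\infty\sum_u\int_{U_u}(r-\bar r_u)^2\le C(\delta+1/\lambda)\operatorname{Var}F .$$
Since $1/\lambda\le\delta$, the proposition follows. ∎

### A.4 Proof of Theorem 2

Write $J=J_f$. Since $I(f)-I(J)$ is $\mathcal F_W$-measurable, we must show
$$\big\|\mathbb E(I(J)\mid\mathcal F_W)\big\|_2^2\le C\delta\|J\|^2. \tag{10}$$
This is trivial if $2C_1\delta>1$, so assume $2C_1\delta\le1$. We may also assume that $W$ is bounded. Indeed, passing to a bounded subinterval preserves the orthogonality of $J$ and does not increase $\delta$, and martingale convergence then gives the general case.

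Fix $F\in\mathcal B_W$ and put $\dot F(e)\triangleq\mathbb ED_eF$. Define
$$\alpha(t)\triangleq\mathbb E(\xi_t-1)F,\qquad \beta(s)\triangleq\int k(s-t')\,\mathbb E[(\eta_s-1)\xi_{t'}F]\,dt' .$$
Both are bounded and vanish outside $W$. By (5),
$$\mathbb E[F\,I(J)]=\langle J,\dot F\rangle=\langle J,\dot F-\alpha\oplus\beta\rangle .$$

The function $\dot F-\alpha\oplus\beta$ vanishes on single up-jumps. On a single down-jump $e$ at $s$, it equals
$$-\int k(s-t')\,\mathbb E[(\xi_{t'}-1)D_eF]\,dt' .$$
On a pair $(t,s)$ it equals $\int k(s-t')\,\mathbb E[(\eta_s-1)(\xi_t-\xi_{t'})F]\,dt'$, and
$$(\eta_s-1)(\xi_t-\xi_{t'})=(\xi_t-1)D_{(t',s)}-(\xi_{t'}-1)D_{(t,s)} .$$
Jensen's inequality and the symmetry between $t$ and $t'$ give
$$\|\dot F-\alpha\oplus\beta\|^2\le4\int\mu(de)\int k(s_e-t')\big(\mathbb E[(\xi_{t'}-1)D_eF]\big)^2dt', \tag{11}$$
where $e$ ranges over the events that have a down-jump, at time $s_e$.

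Split $N$ into two independent Poisson processes of intensity $\mu/2$, and call their jumps in $W$ $\Pi_1$ and $\Pi_2$. Put $F_e(\pi)\triangleq\mathbb E\,D_eF(\Pi_1+\pi)$, which belongs to $\mathcal B_W$. Halving the intensity doubles $\delta$. So Proposition 1, applied to $\Pi_2$, bounds the inner integral in (11) by $C\delta\,\mathbb EF_e(\Pi_2)^2$.

The first term of (4), applied to $\Pi_1$, gives
$$\tfrac12\int F_e(\Pi_2)^2\mu(de)\le\operatorname{Var}(F\mid\Pi_2).$$
Hence (11) is at most $C\delta\operatorname{Var}F$. Therefore $(\mathbb E[F\,I(J)])^2\le C\delta\|J\|^2\operatorname{Var}F$ for all $F\in\mathcal B_W$, which proves (10). ∎

### A.5 Proof of Theorem 3

First let $W$ be bounded, and write $J=J_{f_0}$. Given $\alpha,\beta$, put $a\triangleq1_{(-\infty,0]}-\alpha$ and $a'\triangleq1_{(-\infty,0]}+\beta$. Then
$$\|f_0-\alpha\oplus\beta\|^2=\lambda\iint k(s-t)\big(a(t)-a'(s)\big)^2dt\,ds+p\varepsilon\int\alpha^2+(1-p)\varepsilon\int\beta^2. \tag{12}$$
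Clipping $a$ and $a'$ to $[0,1]$ does not increase (12), and makes the residual $f_0-\alpha\oplus\beta$ at most $1$ in absolute value. Any minimizing sequence of residuals converges to $J$ in $L^2(\mu)$. Hence $|J|\le1$.

**Lower bound on $v$.** Call the quantity in (12) $\Lambda$. Use (3), and Jensen's inequality to replace $a'$ by its average $m_j$ over $V_j$. Lemma 2(b) then gives
$$\sum_{u\in\mathbb Z}\Big(\varepsilon\bar\alpha_u^2+\lambda\sum_{n\ge1}q_n(\bar a_u-\bar a_{u+n})^2\Big)\le C\Lambda .$$
We have $\bar a_u=-\bar\alpha_u$ for $u\ge0$, and $\bar a_u=1-\bar\alpha_u$ for $u<0$. Apply Lemma 2(a) to the sequences $(\bar\alpha_u)_{u\ge0}$ and $(\bar\alpha_{-1-u})_{u\ge0}$. This bounds $\bar\alpha_0^2$ and $\bar\alpha_{-1}^2$ by $C\delta\Lambda$. Also $(\bar a_{-1}-\bar a_0)^2\le C\Lambda/\lambda$. Since
$$1=(\bar a_{-1}-\bar a_0)+\bar\alpha_{-1}-\bar\alpha_0,$$
we get $1\le C\delta\Lambda$. Taking the infimum gives $v\ge1/(C\delta)$.

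**Conditional mean and variance.** We may assume $\delta\le1$. Let $m$ and $\sigma^2$ be the mean and variance of the exact filter. By (10), $\mathbb E(m-\hat Y)^2\le C\delta v$. The product formula for Poisson integrals reads $I(J)^2=v+I(J^2)+I_2(J\otimes J)$, so
$$\sigma^2-v=\mathbb E\big(I(J^2)+I_2(J\otimes J)\mid\mathcal F_W\big)-(m-\hat Y)^2 .$$
Since $|J|\le1$, we have $\|I(J^2)\|_2\le\sqrt v$.

For the double integral, split $N$ as in A.4, and let $I'$, $I''$ be the compensated integrals of the two halves. By (5), for $F\in\mathcal B_W$,
$$\mathbb E[F\,I_2(J\otimes J)]=4\,\mathbb E[F\,I'(J)I''(J)]=4\,\mathbb E\big[F\;\mathbb E(I'(J)\mid\Pi_1)\;\mathbb E(I''(J)\mid\Pi_2)\big].$$
The function $J$ is orthogonal to the linear statistics of each half. By (10) and independence, the right side is at most $C\delta v\|F\|_2$. Altogether,
$$\mathbb E|\sigma^2-v|\le C\delta v+\sqrt v\le C\sqrt\delta\,v .$$
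In particular $\mathbb P(\sigma^2<v/2)\le C\sqrt\delta$.

**Total variation.** A sum of independent Bernoulli variables with mean $m$ and variance $\sigma^2$ is within total variation distance $C_0/\sigma$ of $\mathcal N_{\mathbb Z}(m,\sigma^2)$, for an absolute constant $C_0$ [3, Theorem 7.1]. The same bound holds for the laws in Theorem 1. To see this, approximate the Poisson variables by binomials, and note that minus a Bernoulli variable is a shifted Bernoulli variable.

When $\sigma^2\ge v/2$, Pinsker's inequality gives
$$d_{TV}\big(\mathcal N(m,\sigma^2),\mathcal N(\hat Y,v)\big)\le\frac{|m-\hat Y|}{\sqrt v}+\frac{|\sigma^2-v|}{v}.$$
Rounding does not increase this distance. Taking expectations, the distance in the theorem is at most $C(\sqrt\delta+v^{-1/2})\le C\sqrt\delta$.

For unbounded $W$, apply the result to $W\cap[-n,n]$, whose value of $\delta$ is no larger. As $n\to\infty$, the linear filters converge in $L^2$ and their errors decrease to $v$, so $v\ge1/(C\delta)>0$. The exact filters converge in total variation, by martingale convergence and Scheffé's lemma. The bound passes to the limit. ∎

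### A.6 Proof of Theorem 4

**Upper bound on $\delta$.** Fix $s>1$ with $K's^{-\gamma}\le1/2$. For $x\ge s$, condition (D) gives
$$\tau(x)\le\tfrac12\tau(x/s)\le\tfrac12s^2x^{-2}\,\mathbb E[X^2;X\le x]+\tfrac12\tau(x).$$
Since $1-\cos u\ge u^2/3$ on $[0,1]$, it follows that $\tau(x)\le C\psi(1/x)$. The same holds for $1\le x\le s$, because $\psi$ is continuous and positive on $[1/s,1]$.

The definition of $L$ gives $\varepsilon+\lambda\tau(T)\ge\lambda\tau(L)$. Condition (D) gives $\tau(x)\ge(L/x)^\gamma\tau(L)/K'$ for $1\le x\le L$, and in particular $L\tau(L)\le K'$. Splitting the integral that defines $\delta$ at $\omega=1/L$, we find
$$\delta\le\frac1\lambda+\frac1{\lambda L\tau(L)}+\frac C\lambda\int_1^L\frac{dx}{x^2\tau(x)}\le\frac C{\lambda L\tau(L)} .$$

**Upper bound on $v$.** If $\varepsilon>\lambda\tau(1)$, then $L=1$ and $v\le\operatorname{Var}Y_0=\lambda\mathbb EX$.

Otherwise $\varepsilon\le\lambda\tau(L)$. The window contains $(0,L/2)$ or $(-L/2,0)$. In (12), let $a=a'$ decrease linearly from $1$ to $0$ across that interval. This gives
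$$v\le\varepsilon L+2\lambda\,\mathbb E[X\min(X/L,1)].$$
Since $\mathbb P(X>x)\le\tau(x)$, condition (D) implies
$$\mathbb E[X\min(X/L,1)]=L\tau(L)+\int_L^\infty\mathbb P(X>x)\,dx\le CL\tau(L).$$

In both cases $v\le C\lambda L\tau(L)\le C/\delta$. Together with $v\ge1/(C\delta)$, this proves $v\asymp1/\delta\asymp\lambda L\tau(L)$. Theorem 2 now gives (1), and Theorem 3 gives the bound $Cv^{-1/2}$ in (2).

For the bound $Cv$, let $Z$ be an independent standard normal variable. Given $\mathcal F_W$, the variables $Y_0$ and the rounded value of $\hat Y+\sqrt vZ$ have the two laws in (2). They differ only if $|Y_0-\hat Y-\sqrt vZ|\ge1/2$, and this has probability at most $8v$. ∎

### A.7 Proof of Corollary 1

The first claim in part 1 is Chebyshev's inequality. Let $\varrho$ be the probability mass function of the exact filter. The best success probability is $\mathbb E\max\varrho$. By (2), this is at most $Cv^{-1/2}+(2\pi v)^{-1/2}$.

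For part 2, reveal all other sizes to the observer. Given the jumps, the two initial values have a product law $\varrho\otimes\varrho'$. The observer also learns $yY_0^{(y)}+y'Y_0^{(y')}$, which is unchanged by the shift $(y',-y)$.

The conditional success probability is therefore at most the sum, over the orbits of this shift, of the largest mass on the orbit. On each orbit the largest mass is at most half the sum of the absolute successive differences. So the total is at most the total variation distance between $\varrho\otimes\varrho'$ and its shift. By the unimodality in Theorem 1, this distance is at most $y'\max\varrho+y\max\varrho'$. Taking expectations and using part 1 completes the proof. ∎
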